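\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\It}{\mathbf{It}}
\newcommand{\BMS}{\mathbf{BMS}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\Wb}{\mathbf{Wb}}
\newcommand{\Sil}{\mathbf{Sil}}
\newcommand{\cnt}{\mathrm{content}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalT}{\mathcal{T}}
\newcommand{\down}{{\downarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Learning Languages in the Limit with Silent Memory Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

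\begin{document}

\begin{abstract}
We study learners that read a text one datum at a time and use finitely many memory states on every text for a target language. K\"otzing and Seidel showed that such learners are equivalent to iterative learners under the usual semantic restrictions, but not under strong non-U-shapedness. We measure the difference by counting \emph{silent changes}, in which a learner enters a new state and keeps its conjecture.

For every countable ordinal $\alpha$, some class has a computable witness-based learner whose silent changes are bounded by $\alpha$, while no strongly non-U-shaped learner, computable or not, achieves a smaller bound. Some indexed family with a computable witness-based learner admits no ordinal bound at all.

For computable learners that use finitely many states and conjectures on \emph{every} input, we determine which oracles close the gap. An oracle allows all such strongly non-U-shaped learners to be replaced by strongly non-U-shaped iterative ones if and only if it has PA degree. We also repair the proof that the syntactic restrictions coincide for learners with memory states.
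\end{abstract}

\maketitle

\section{Introduction}

In inductive inference a learner reads a listing of an unknown set of natural numbers, called a \emph{text}, and keeps proposing programs that enumerate this set. For example, if the target is known to be an interval $\{0,\dots,n\}$, the learner may always propose the interval ending at the largest number read so far. By the criterion of Gold \cite{Gol67}, it succeeds if its conjectures converge to a single correct program.

The learner in this example needs no record of the past besides its current conjecture. Such learners are called \emph{iterative}. A \emph{bounded memory states} ($\BMS$) learner, introduced in \cite{CCJS07}, has a separate internal state instead. In the variant $\BMS_\ast$ considered here, it may use only finitely many states on each text for a target language.

K\"otzing and Seidel \cite{KS20} compared the two models under the standard restrictions on the sequence of conjectures. If a restriction concerns only the conjectured languages and is preserved by simulation on an equivalent text, then the models are equally powerful \cite[Lemma~3.1]{KS20}. The reason is that the state can be padded into the conjecture. Padding is not available under \emph{syntactic} restrictions such as strong non-U-shapedness ($\SNU$), which forbids abandoning a correct conjecture even for an equivalent one. Here the models differ \cite[Theorem~4.5]{KS20}. That separation is a diagonalization with the Operator Recursion Theorem, and its authors mention the intricacy of the argument as a possible sign that the models are nevertheless close.

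\medskip
In this paper we show how far apart they are. The one thing a $\BMS$-learner can do that an iterative learner cannot is to change its memory \emph{silently}, that is, without changing its conjecture. Thus the natural approximate form of \cite[Lemma~3.1]{KS20} would say that a few silent changes always suffice. We count silent changes with ordinals, as Freivalds and Smith \cite{FS93} counted mind changes. For $\SNU$-learning, the bound $0$ gives exactly the power of iterative learners.

In Theorem~\ref{thm:absolute} we turn every tree into a class of languages whose optimal bound is the rank of the tree. The upper bound is attained by a computable learner that is witness-based, which is the strongest of the syntactic restrictions in \cite{KS20}. The lower bound holds under $\SNU$, the weakest of them, and applies to non-computable learners as well. We obtain a strict hierarchy through all countable ordinals, and an indexed family lying above the whole hierarchy. In particular, the separation of \cite{KS20} does not depend on computability.

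These classes force arbitrarily many mind changes. In Section~\ref{sec:oracles} we therefore consider computable \emph{confident} learners, which use finitely many states and conjectures on every input. For them the obstruction is computational, and Corollary~\ref{cor:PA} gives its exact strength. With any oracle of PA degree, no silent changes are needed. With any other oracle, no recursive ordinal is a sufficient bound, even for classes learnable with two mind changes. On one such class, every computable iterative learner makes arbitrarily many mind changes \emph{after} it has reached a correct conjecture.

Our examples also reveal a gap in the proof of \cite[Theorem~4.3]{KS20}, from which the equivalence of the syntactic restrictions for $\BMS_\ast$-learners is derived there. The equivalence is true, and we prove it in Theorem~\ref{thm:repair}.

\medskip
The closest earlier result we know is \cite[Theorem~4.5]{KS20}, which separates the bound $0$ from unrestricted silent changes. Syntactic restrictions on memory-limited learners were also studied in \cite{JLZ06,CK13,JKMS16}, and ordinal bounds on a different resource, the stored examples, in \cite{CJS12}. We use several known ideas. The insertion of loops in Lemma~\ref{lem:trace} and the test for an even and an odd datum come from \cite{KS20}. It is customary in lower bounds for iterative learning to make the learner forget on an infinite language and then to exploit the forgotten data, see \cite{LZ96,JLZ06,JKMS16}. Pruning conjectures and patching data into them follows \cite{CM08,JKMS16,KS20}.

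\section{Learners, Silent Changes and Traces}

Let $\Sigma=\N\cup\{\#\}$, where $\#$ is the pause symbol. The \emph{content} of a finite or infinite sequence of symbols is the set of numbers in it. A sequence is \emph{over $L$} if its content is a subset of $L$, and a \emph{text for $L$} is an infinite sequence with content $L$. We write $\epsilon$ for the empty sequence, $\sigma\tau$ for concatenation, and $T[t]$ for the initial segment of length $t$. Initial segments need not be proper.

We fix an acceptable programming system $\varphi$, with halting problem $K=\{n\mid\varphi_n(n)\text{ halts}\}$. The domain of $\varphi_e$ is $W_e$, and $W_e^t$ is the finite part of it enumerated within $t$ steps. We call $e$ \emph{correct for $L$} if $W_e=L$. An \emph{indexed family} is a class with a uniformly decidable enumeration.

\begin{defn}
A \emph{learner} $M$ is a partial function that maps a state in $\N$ and a symbol in $\Sigma$ to a new state and an output in $\N\cup\{?\}$. It starts in state $0$. Its \emph{conjecture} $e_M(\sigma)$ after reading $\sigma$ is its last output other than $?$, or $?$ if there is none. Its \emph{configuration} $c_M(\sigma)$ is the pair of its current state and $e_M(\sigma)$.

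We say that $M$ \emph{learns} $\CalL$ if, on every text for every $L\in\CalL$, it is defined throughout, uses finitely many states, and has conjectures converging to a correct index for $L$.
\end{defn}

This is $\BMS_\ast\Ex$-learning. Note that $c_M(\sigma x)$ depends only on $c_M(\sigma)$ and $x$. An \emph{iterative} learner computes its next conjecture from its current conjecture and the current symbol. We regard it as a learner whose state codes its conjecture. We consider computable learners, $A$-computable learners for an oracle $A$, and arbitrary learners. In all cases the conjectures are ordinary $\varphi$-indices.

\begin{defn}
Let $M$ learn $\CalL$. For a text $T$ write $h_t=e_M(T[t])$. The following conditions are required for all texts $T$ for members of $\CalL$ and all $r\le s\le t$ with $h_r\neq{?}$. We call $M$
\begin{enumerate}
\item \emph{strongly non-U-shaped} ($\SNU$) if $W_{h_r}=W_{h_t}=\cnt(T)$ implies $h_r=h_s$;
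\item \emph{conservative} ($\Conv$) if $\cnt(T[s])\subseteq W_{h_r}$ implies $h_r=h_s$;
\item \emph{strongly decisive} ($\SDec$) if $W_{h_r}=W_{h_t}$ implies $h_r=h_s$;
\item \emph{witness-based} ($\Wb$) if $h_r\ne h_s$ implies $\cnt(T[s])\cap(W_{h_t}\setminus W_{h_r})\neq\varnothing$.
\end{enumerate}
For such a restriction $\delta$, the collections of classes with a computable $\delta$-learner and with a computable iterative $\delta$-learner are denoted by $[\Txt\BMS_\ast\delta\Ex]$ and $[\It\Txt\delta\Ex]$.
\end{defn}

Clearly $\Wb$ implies $\Conv$ and $\SDec$, and each of these implies $\SNU$. To verify $\Wb$ it suffices to find a \emph{witness} for each mind change: a datum already read that lies outside the abandoned language and inside every language conjectured from then on. If $M$ is an $\SNU$-learner for $\CalL$, $L\in\CalL$, and $\sigma\tau$ is over $L$, then extending $\sigma\tau$ to a text for $L$ shows that
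\begin{equation}\label{eq:snu}
e_M(\sigma)\text{ is correct for }L\quad\Longrightarrow\quad e_M(\sigma\tau)=e_M(\sigma).
\end{equation}

\begin{defn}
The step from $\sigma$ to $\sigma x$ is a \emph{silent change} of $M$ if $e_M(\sigma x)=e_M(\sigma)$ and $c_M(\sigma x)\ne c_M(\sigma')$ for all initial segments $\sigma'$ of $\sigma$.

A finite sequence is \emph{admissible} for $\CalL$ if it is over some member of $\CalL$. A learner for $\CalL$ has \emph{silence bound} $\alpha$ if there is a map $o$ from the admissible sequences to the ordinals $\le\alpha$ such that $o(\sigma x)\le o(\sigma)$, with strict inequality at every silent change. We write $[\Txt\BMS_\ast\Sil_\alpha\delta\Ex]$ for the collection of classes having a computable $\delta$-learner with silence bound $\alpha$.
\end{defn}

A finite bound $k$ just allows $k$ silent changes on each text for a target. Returning to an old configuration is free, and $o$ need not be computable. Both conventions make lower bounds stronger.

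Iterative learners have silence bound $0$. Conversely, an $\SNU$-learner with silence bound $0$ keeps its initial configuration until its first conjecture. By \eqref{eq:snu} it also keeps its configuration once it is correct. Padding the state into the conjecture therefore gives
\[
[\Txt\BMS_\ast\Sil_0\SNU\Ex]=[\It\Txt\SNU\Ex].
\]

\medskip
All our arguments concern runs from which the loops have been removed.

\begin{defn}
A \emph{trace} of $M$ is a finite sequence $\rho$ on whose initial segments $M$ is defined and has pairwise distinct configurations. The trace $\rho$ \emph{absorbs} $x\in\Sigma$ if $c_M(\rho x)=c_M(\rho')$ for some initial segment $\rho'$ of $\rho$. It \emph{covers} $x\in\N$ if $x$ occurs in $\rho$ or is absorbed by an initial segment of $\rho$. It covers a set if it covers all its elements.

If $M$ is defined on $\rho x$, we let $\rho\ast x=\rho$ in case $\rho$ absorbs $x$, and $\rho\ast x=\rho x$ otherwise. This is again a trace. For a finite sequence $\tau$, we obtain $\rho\ast\tau$ by applying this operation to the symbols of $\tau$ in order.
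\end{defn}

Whatever a trace covers is also covered by every trace extending it. The next lemma says that covered data may be treated as if they had been read.

\begin{lem}\label{lem:trace}
Let an arbitrary learner $M$ learn $L$. Let $\rho$ be a trace over $L$ that covers a finite set $F\subseteq L$.
\begin{enumerate}
\item There is a sequence $\sigma$ with $c_M(\sigma)=c_M(\rho)$ and $\cnt(\sigma)=\cnt(\rho)\cup F$.
\item If $T$ is an infinite sequence with $\cnt(\rho)\cup F\cup\cnt(T)=L$, then the traces $\rho\ast T[t]$ are eventually constant, and the conjecture on their limit is correct for $L$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that a trace $\pi$ absorbs $x$, say $\pi=\pi'\pi''$ and $c_M(\pi x)=c_M(\pi')$. Then $c_M(\pi x\pi'')=c_M(\pi)$. We call $x\pi''$ the loop for $x$ at $\pi$.

(1) For each $x\in F\setminus\cnt(\rho)$, choose an initial segment of $\rho$ that absorbs $x$ and insert the loop for $x$ after it.

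(2) Start with $\sigma$ from (1). For $t=0,1,\dots$, append the loop for $T(t)$ at $\rho\ast T[t]$ if this trace absorbs $T(t)$, and append just $T(t)$ otherwise. The result is a text for $L$, on which $M$ has configuration $c_M(\rho\ast T[t])$ after $t$ blocks. Only finitely many configurations occur on this text, so the traces have bounded length and are eventually constant. The configuration of their limit occurs infinitely often. Its conjecture is thus the final conjecture of $M$.
\end{proof}

A \emph{tree} is a nonempty set $\CalT\subseteq\N^{<\omega}$ closed under initial segments. If $\CalT$ is well-founded, we let $\rk(p)=\sup\{\rk(pa)+1\mid a\in\N,\ pa\in\CalT\}$ and $\rk(\CalT)=\rk(\epsilon)$. The descending sequences in a well-order of type $\alpha$ form a tree of rank $\alpha$. Hence every countable ordinal is the rank of a tree, and every recursive ordinal is the rank of a decidable tree.

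\begin{lem}\label{lem:rank}
Let $N$ learn $\CalL$ with silence bound $\beta$, and let $(P_p)_{p\in\CalT}$ be sets of admissible sequences with $P_\epsilon\neq\varnothing$. Suppose that, whenever $pa\in\CalT$, every member of $P_p$ can be extended to a member of $P_{pa}$ by steps that include a silent change. Then $\CalT$ is well-founded and $\rk(\CalT)\le\beta$.
\end{lem}

\begin{proof}
All $P_p$ are nonempty. The ordinal $\min\{o(\sigma)\mid\sigma\in P_p\}$ is at most $\beta$ and strictly decreases from $p$ to each child of $p$.
\end{proof}

\section{Relations between Silence Bounds}\label{sec:absolute}

We first describe the data from which all our examples are built.

A \emph{node} is a finite sequence of triples $(a,i,r)\in\N^3$. Its \emph{label} is the sequence of the first components of these triples. We write $X$ for the set of all nodes, and $\down u$ for the set of initial segments of the node $u$. For $a,i\in\N$, the \emph{broom} $B(u,a,i)$ is the union of $\down u$ and the \emph{fan}
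\[
\{\,u^\smallfrown(a,i,r)\mid r\in\N\,\}.
\]
Two members of the same fan are \emph{rivals} if their values of $r$ have different parity. A \emph{$\CalT$-node} is a node with label in $\CalT$, and a \emph{$\CalT$-broom} is a broom consisting of $\CalT$-nodes. Besides nodes we use \emph{markers} $y_{D,j}$ and $b_{D,n}$, where $D\subseteq X$ is finite and $j,n\in\N$. We identify nodes and markers with numbers by an effective one-one coding.

For a finite $D\subseteq X$, the \emph{pointer procedure} stores one node, the pointer, which is initially empty. It treats a symbol $x$ as follows.
\begin{itemize}
\item If $x\in X\setminus D$ properly extends the pointer, then $x$ becomes the pointer.
\item If $x\in X\setminus D$ is a rival of the pointer, then the procedure stops and \emph{reports} the broom whose fan contains both.
\item All other symbols are ignored.
\end{itemize}

\begin{lem}\label{lem:pointer}
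Suppose that an input contains all but finitely many members of a broom $B$, and no nodes outside $D\cup B$. Then the pointer procedure reports $B$.
\end{lem}

\begin{proof}
The only rivals in $B$ lie in its fan, so no other broom can be reported. As long as the pointer is outside the fan, every member of the fan extends it. Hence it eventually enters the fan, where it stays. One of its infinitely many rivals outside $D$ is read later.
\end{proof}

Fix a computable list $u_0,u_1,\dots$ in which every node occurs infinitely often, and put $Y_D=\{y_{D,j}\mid j\in\N\}$. For a tree $\CalT$, the class $\CalL_\CalT$ consists of $X$ and, for all finite $D\subseteq X$, the languages
\begin{align*}
&J_{D,j}=D\cup\{y_{D,0},\dots,y_{D,j}\}\cup\down u_j &&\text{for all $j$ such that $u_j$ is a $\CalT$-node},\\
&D\cup Y_D\cup B&&\text{for all $\CalT$-brooms $B$}.
\end{align*}
If $\CalT$ is decidable, this is an indexed family.

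\begin{thm}\label{thm:absolute}
Let $\CalT$ be a tree.
\begin{enumerate}
\item The class $\CalL_\CalT$ has a computable $\Wb$-learner. If $\CalT$ is well-founded, this learner has silence bound $\rk(\CalT)$.
\item If $\CalL_\CalT$ has an $\SNU$-learner, computable or not, with silence bound $\beta$, then $\CalT$ is well-founded and $\beta\ge\rk(\CalT)$.
\end{enumerate}
\end{thm}

\begin{proof}
The learner for (1) runs the pointer procedure. For (2), we present each member of a fan at a moment when the learner is already correct for a finite language containing it. The learner can then take notice of it only silently, and it cannot afford to ignore the whole fan.

\medskip
(1) The learner $M$ conjectures $X$ until it reads a marker $y_{D,j}$. From then on it stores $D$ and the largest $j$ for which it has read $y_{D,j}$, conjectures $J_{D,j}$, and runs the pointer procedure for $D$. If a broom $B$ is reported, it conjectures $D\cup Y_D\cup B$ and ignores all further input.

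On a text for $X$ it is correct from the first symbol on. On a text for $J_{D,j}$ there are no rivals outside $D$, so $M$ converges correctly and uses finitely many states. On the remaining targets it succeeds by Lemma~\ref{lem:pointer}.

A mind change caused by a marker is witnessed by that marker. At a mind change from $J_{D,j}$ to $D\cup Y_D\cup B$, two rivals outside $D$ have been read. They do not both belong to $\down u_j$, so one of them is a witness. Thus $M$ is witness-based.

The silent changes of $M$ are exactly the moves of the pointer, which is a $\CalT$-node on every admissible sequence. For well-founded $\CalT$, let $o(\sigma)$ be the rank of the label of the pointer. Here the pointer counts as empty before the procedure starts and as unchanged after it stops. This gives silence bound $\rk(\CalT)$.

\medskip
(2) Let $N$ be such a learner. Apply Lemma~\ref{lem:trace}(2) to the empty trace and a text listing each member of $X$ infinitely often. The limit is a trace $\rho_X$ over $X$ that absorbs every member of $X$. Put $D=\cnt(\rho_X)$ and $y_j=y_{D,j}$. Every trace extending $\rho_X$ covers $X$.

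For $p\in\CalT$, let $P_p$ be the set of traces that extend $\rho_X$ and are over $D\cup Y_D\cup\down u$ for some node $u$ with label $p$. Such a trace is admissible, since it is over $J_{D,j}$ for any sufficiently large $j$ with $u_j=u$. Also $\rho_X\in P_\epsilon$. We verify the remaining assumption of Lemma~\ref{lem:rank}.

Let $pa\in\CalT$, and let $\rho\in P_p$ with corresponding node $u$. Write $z_t=u^\smallfrown(a,0,t)$. Starting from $\rho_0=\rho$, we define traces $\rho_t$ over $D\cup Y_D\cup\down u$, each extending the previous one. Given $\rho_t$, choose $j_t$ with $u_{j_t}=z_t$ that exceeds all earlier choices and the indices of all markers in $\rho_t$. Then $\rho_t$ is over $J_{D,j_t}\in\CalL_\CalT$ and covers $\down z_t$. We apply Lemma~\ref{lem:trace}(2) with $F=\down z_t$ and $T=y_0\cdots y_{j_t}\#^\infty$. It yields $m_t$ such that the conjecture on
\[
\rho_{t+1}=\rho_t\ast\bigl(y_0\cdots y_{j_t}\#^{m_t}\bigr)
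\]
is correct for $J_{D,j_t}$.

Suppose that $\rho_{t+1}$ absorbs $z_t$ for every $t$. Let $T'$ be the concatenation of the blocks $y_0\cdots y_{j_t}\#^{m_t}z_t$ for $t=0,1,\dots$. Then all $\rho_t$ occur among the traces $\rho\ast T'[s]$. As the languages $J_{D,j_t}$ are pairwise distinct, these traces are not eventually constant. But $\rho$ covers $\down u$, and
\[
\cnt(\rho)\cup\down u\cup\cnt(T')=D\cup Y_D\cup B(u,a,0)\in\CalL_\CalT .
\]
This contradicts Lemma~\ref{lem:trace}(2).

Hence $\rho_{t+1}z_t$ is a trace for some $t$. It belongs to $P_{pa}$, with corresponding node $z_t$. Since $z_t\in J_{D,j_t}$, its last step preserves the conjecture by \eqref{eq:snu}. This step is the required silent change.
\end{proof}

Taking trees of all countable ranks, and then $\CalT=\N^{<\omega}$, we obtain the hierarchy.

\begin{cor}\label{cor:hierarchy}
Let $\delta\in\{\Wb,\Conv,\SDec,\SNU\}$. For all countable ordinals $\beta<\alpha$,
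\[
[\It\Txt\delta\Ex]\subseteq[\Txt\BMS_\ast\Sil_\beta\delta\Ex]\subsetneq[\Txt\BMS_\ast\Sil_\alpha\delta\Ex]\subsetneq[\Txt\BMS_\ast\delta\Ex].
\]
Moreover, some indexed family in $[\Txt\BMS_\ast\Wb\Ex]$ has no $\SNU$-learner, computable or not, with any ordinal silence bound.
\end{cor}

The hierarchy cannot be longer. There are only countably many finite sequences, so a learner with a silence bound also has a countable one.

\section{Relations to Iterative Learning with Oracles}\label{sec:oracles}

By Theorem~\ref{thm:absolute}, no oracle can replace silent changes in general. This is different for learners that also settle down on inputs outside the target class.

\begin{defn}
A learner is \emph{confident} if it enters only finitely many configurations on every infinite sequence of symbols.
\end{defn}

A set $A$ has \emph{PA degree} if it computes a total function $g\colon\N\to\{0,1\}$ with $g(i)\ne\varphi_i(i)$ whenever $\varphi_i(i)$ halts. We use the standard fact that this holds if and only if $A$ computes a member of every nonempty $\Pi^0_1$ subclass of $\{0,1\}^\N$, see \cite[Chapter~2]{DH10}. Every $A\ge_T K$ has PA degree. Some low sets have PA degree as well, while the sets of PA degree form a class of measure zero \cite{JS72}.

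\medskip
We begin with the lower bound. Let $\CalT$ be a decidable well-founded tree. Let $G$ be the set of $\CalT$-nodes such that, for each of their triples $(a,i,r)$, the computation $\varphi_i(i)$ halts with value $r\bmod 2$. Then $G$ is c.e., is closed under initial segments, and contains no pair of rivals. Let $G^t$ be the finite part enumerated within $t$ steps, and put
\[
V_{D,n}=D\cup\{b_{D,n}\}\cup
\begin{cases}
G^t,&\text{if $\varphi_n(n)$ halts after exactly $t$ steps;}\\
\varnothing,&\text{if $\varphi_n(n)$ does not halt.}
\end{cases}
\]
This language is always finite, and an index for it can be computed from $D$ and $n$. The class $\CalC_\CalT$ consists of $X$, all $V_{D,n}$, and all $D\cup\{b_{D,n}\}\cup B$, where $D\subseteq X$ is finite, $n\in\N$, and $B$ is a $\CalT$-broom.

\begin{thm}\label{thm:nonPA}
Let $\CalT$ be a decidable well-founded tree. Let $A$ not have PA degree, and let $N$ be an $A$-computable learner for $\CalC_\CalT$.
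\begin{enumerate}
\item The class $\CalC_\CalT$ has a computable confident $\Wb$-learner with silence bound $\rk(\CalT)$ that makes at most two mind changes after its first conjecture.
\item If $N$ is an $\SNU$-learner with silence bound $\beta$, then $\beta\ge\rk(\CalT)$.
\item If $\CalT$ contains a sequence of length $k$, then $N$ has a trace $\sigma\tau$ over a finite language $L\in\CalC_\CalT$ such that $e_N(\sigma)$ is correct for $L$ and $|\tau|=k$.
\end{enumerate}
\end{thm}

\begin{proof}
The assumption on $A$ is used twice. As $A$ cannot bound halting times, $N$ must be prepared for any finite part of $G$ to belong to $V_{D,n}$. As $A$ does not have PA degree, $N$ cannot restrict its attention to data outside $G$.

\medskip
(1) The learner conjectures $X$ until it reads a marker $b_{D,n}$. It then conjectures $V_{D,n}$ and runs the pointer procedure for $D$, ignoring all symbols other than $\CalT$-nodes. If $B$ is reported, it conjectures $D\cup\{b_{D,n}\}\cup B$ and ignores all further input. As $\CalT$ is well-founded, this learner is confident. It is correct by Lemma~\ref{lem:pointer} and because $G$ contains no pair of rivals. The marker witnesses the change to $V_{D,n}$. Of the two rivals that cause a report, at least one lies outside $D\cup G$ and witnesses the last change. The silence bound follows as in Theorem~\ref{thm:absolute}.

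\medskip
For (2) and (3), choose as before a trace $\rho_X$ of $N$ over $X$ that covers $X$. Put $D=\cnt(\rho_X)$, $D_n=D\cup\{b_{D,n}\}$ and $V_n=V_{D,n}$. By Lemma~\ref{lem:trace}(2) with $F=V_n\cap X$, the traces $\rho_X\ast(b_{D,n}\#^t)$ have a limit $\pi_n$, and $e_N(\pi_n)$ is correct for $V_n$. The limit is reached as soon as a pause is absorbed, so $n\mapsto\pi_n$ is $A$-computable.

\smallskip
\emph{Claim 1. Let $R$ be an $A$-c.e.\ set of pairs. If for every $n$ there is a sequence $\tau$ over $D_n\cup G$ with $(n,\tau)\in R$, then for some $n$ there is such a sequence over $V_n$.}

Given $n$, we can find with oracle $A$ a sequence $\tau_n$ and a number $t(n)$ such that $(n,\tau_n)\in R$ and $\tau_n$ is over $D_n\cup G^{t(n)}$. If no $\tau_n$ is over $V_n$, then each halting computation $\varphi_n(n)$ takes fewer than $t(n)$ steps. This gives $K\le_T A$, contrary to the assumption on $A$.

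\smallskip
For $p\in\CalT$, let $P^n_p$ be the set of traces that extend $\pi_n$ by exactly $|p|$ symbols and are over $D_n\cup\down u$ for some $u\in G$ with label $p$. We have $P^n_\epsilon=\{\pi_n\}$. All these traces are admissible, since every nonempty $\CalT$-node lies in a $\CalT$-broom.

\smallskip
\emph{Claim 2. If $\rho\in P^n_p$ and $pa\in\CalT$, then $\rho x\in P^n_{pa}$ for some $x$.}

Let $u\in G$ be the node corresponding to $\rho$. The languages $L_i=D_n\cup B(u,a,i)$ are pairwise distinct members of $\CalC_\CalT$, and $\rho$ is over each of them. The conjecture $e_N(\rho)$ is correct for at most one $L_i$, and we exclude that index. For every other $i$, Lemma~\ref{lem:trace}(2) shows that $\rho$ does not absorb all members of $L_i$. Let $x_i$ be the least member not absorbed. Since $N$ is defined on all sequences over $L_i$, the map $i\mapsto x_i$ is $A$-computable.

Suppose first that some $x_i$ belongs to $D_n\cup\down u$. Choose $i'$ with $\varphi_{i'}(i')=0$. Then $u^\smallfrown(a,i',0)\in G$ shows that $\rho x_i\in P^n_{pa}$.

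Otherwise each $x_i$ has the form $u^\smallfrown(a,i,r_i)$. Put $g(i)=r_i\bmod 2$. If an index $i$ was excluded, let $g(i)$ be a bit that is not the value of $\varphi_i(i)$. Then $g$ is total, $\{0,1\}$-valued and $A$-computable. As $A$ does not have PA degree, $g(i)=\varphi_i(i)$ for some $i$, and this index was not excluded. Hence $x_i\in G$ and $\rho x_i\in P^n_{pa}$. This proves Claim~2.

\medskip
(2) Let $R$ consist of the pairs $(n,\tau)$ for which $e_N(\pi_n\tau)$ is defined and differs from $e_N(\pi_n)$. By \eqref{eq:snu}, it contains no pair with $\tau$ over $V_n$. By Claim~1, there is an $n$ for which it contains no pair with $\tau$ over $D_n\cup G$. For this $n$, every step supplied by Claim~2 is a silent change, and Lemma~\ref{lem:rank} applies.

\medskip
(3) Let $R$ consist of the pairs $(n,\tau)$ such that $|\tau|=k$ and $\pi_n\tau$ is a trace. Applying Claim~2 $k$ times verifies the assumption of Claim~1. We obtain $(n,\tau)\in R$ with $\tau$ over $V_n$, and take $\sigma=\pi_n$ and $L=V_n$.
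\end{proof}

Let $\CalT$ be decidable of rank $\omega$, so that part (3) applies for all $k$. A computable $\SNU$-learner for $\CalC_\CalT$ then uses arbitrarily many states with one and the same conjecture. Computable iterative learners for this class exist by \cite[Lemma~3.1]{KS20}, but each of them makes arbitrarily many mind changes after becoming correct. So the gap is closed neither by a finite register in addition to the conjecture nor by tolerating a fixed number of such mind changes.

\bigskip
For the upper bound we prune conjectures. Let $M$ be a computable $\SNU$-learner for $\CalL$, and let $\rho$ be a trace of $M$ with conjecture $e$. A finite set $F\subseteq\N$ is
\begin{itemize}
\item \emph{safe} for $\rho$ if $\rho$ covers $F$ and, for every repetition-free sequence $\tau$ of members of $F$, the conjecture $e_M(\rho\tau)$ is defined and equal to $e$;
\item \emph{unsafe} for $\rho$ if, for some such $\tau$, the conjecture $e_M(\rho\tau)$ is defined and different from $e$.
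\end{itemize}
If $\rho$ is not a trace, then no set is safe or unsafe for it. The two relations are c.e.\ and disjoint, and subsets of safe sets are safe. Put
\[
U(\rho)=\bigcup\{\,W_e^t\mid t\in\N,\ W_e^t\text{ is safe for }\rho\,\},
\]
with $U(\rho)=\varnothing$ if $e={?}$ or $\rho$ is not a trace. The sets $U(\rho)$ are uniformly c.e. Since the sets $W_e^t$ increase with $t$, every finite subset of $U(\rho)$ is safe for the trace $\rho$. In particular $\rho$ covers $U(\rho)$.

\begin{lem}\label{lem:prune}
Let $L\in\CalL$, and let $\rho$ be a trace of $M$ over $L$ that covers $L$.
\begin{enumerate}
\item If $e_M(\rho)$ is correct for $L$, then $U(\rho)=L$.
\item Suppose that $\rho$ absorbs $\#$ and that, for some finite $F\subseteq L$, no finite subset of $L\setminus F$ is unsafe for $\rho$. Then $e_M(\rho)$ is correct for $L$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{eq:snu}, every finite subset of $L$ is safe for $\rho$.

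(2) If $L$ is finite, apply Lemma~\ref{lem:trace}(2) with the covered set $L$ and $T=\#^\infty$. Otherwise take $\sigma$ for $\rho$ and $F$ from Lemma~\ref{lem:trace}(1), and continue it with a listing of $L\setminus F$ without repetitions or pauses. On this text for $L$ the conjecture equals $e_M(\rho)$ from $\sigma$ on.
\end{proof}

\begin{thm}\label{thm:PA}
Let $A$ have PA degree. Every class with a computable confident $\SNU$-learner has an $A$-computable iterative $\Wb$-learner.
\end{thm}

\begin{proof}
Let $M$ be the given learner for the nonempty class $\CalL$. An unsafe set refutes $U(\rho)$, but an iterative learner cannot collect its elements silently. The oracle selects from each unsafe set an element that refutes $U(\rho)$ on its own.

Consider the families $(E(\rho))_{\rho\in\Sigma^{<\omega}}$ of subsets of $\N$ such that, for all $\rho$,
\begin{equation}\label{eq:envelope}
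U(\rho)\subseteq E(\rho)\quad\text{and}\quad\text{no finite subset of $E(\rho)$ is unsafe for $\rho$}.
\end{equation}
They form a $\Pi^0_1$ class, which is nonempty because it contains the family $U$. We fix an $A$-computable member $E$.

For an admissible trace $\rho$, let $\overline\rho$ be the limit of the traces $\rho\ast\#^t$. It exists because $M$ is confident. It absorbs $\#$ and can be computed from $\rho$.

The memory of the new learner $N$ consists of a trace $\rho$ that absorbs $\#$, a finite set $S$, and a mode, which is \emph{open} or \emph{refuted}. Initially it is $(\overline\epsilon,\varnothing,\text{open})$. On a symbol $x$, the first applicable rule is used.
\begin{enumerate}
\item[(R1)] If $x\in S\cup\{\#\}$, keep the memory.
\item[(R2)] If the mode is open, $\rho$ covers $x$, and $x\in E(\rho)$, keep the memory.
\item[(R3)] If $\rho$ does not absorb $x$, pass to $(\overline{\rho x},S\cup\{x\},\text{open})$.
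\item[(R4)] If the mode is open, pass to $(\rho,S\cup\{x\},\text{refuted})$.
\item[(R5)] Otherwise keep the memory.
\end{enumerate}
After each step, $N$ conjectures $S\cup U(\rho)$ in open mode and $S$ in refuted mode. By padding we choose the index as a computable one-one function of the memory, and we let $?$ stand for the initial memory. Thus $N$ is iterative and $A$-computable.

Fix a text for $L\in\CalL$. By induction, $\rho$ and $S$ contain only data already read, and $\rho$ covers all data read. In particular, $M$ is run only on sequences over $L$, so all tests terminate.

Suppose that the memory changes on $x$. Then $x\notin S$. If the mode was open, then (R2) did not apply, so also $x\notin U(\rho)$. Thus $x$ is outside the abandoned language, and it belongs to $S$ from now on. Every mind change therefore has a witness.

Rule (R3) properly extends $\rho$, so by confidence it is used only finitely often. After its last use, (R4) is used at most once. Hence the memory converges. Let $\rho$ and $S$ be its final components, and let $F\supseteq S$ be the set of data read by the time the final memory is reached. The trace $\rho$ covers $L$.

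Suppose that the final mode is refuted. Then $\rho$ absorbs $\#$ and all members of $L\setminus F$. By Lemma~\ref{lem:trace}(2), applied to a text for $L\setminus F$, the conjecture $e_M(\rho)$ is correct. So $U(\rho)=L$ by Lemma~\ref{lem:prune}(1). But the mode became refuted on a datum in $L\setminus U(\rho)$, a contradiction.

Hence the final mode is open, and every member of $L\setminus F$ is treated by (R2). So $L\setminus F\subseteq E(\rho)$. By \eqref{eq:envelope} and Lemma~\ref{lem:prune} we have $U(\rho)=L$, and the final conjecture $S\cup U(\rho)$ is correct.
\end{proof}

The two theorems together characterize the oracles.

\begin{cor}\label{cor:PA}
The following are equivalent for a set $A$.
\begin{enumerate}
\item $A$ has PA degree.
\item Every class with a computable confident $\SNU$-learner has an $A$-computable iterative $\Wb$-learner.
\item Every such class has an $A$-computable iterative $\SNU$-learner.
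\item There is a recursive ordinal $\beta$ such that every such class has an $A$-computable $\SNU$-learner with silence bound $\beta$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:PA} shows that (1) implies (2). Clearly (2) implies (3), and (3) implies (4) with $\beta=0$. Finally, (4) implies (1) by Theorem~\ref{thm:nonPA} for a decidable tree of rank $\beta+1$.
\end{proof}

\section{Relations between the Syntactic Restrictions}

By \cite[Corollary~4.4]{KS20}, the restrictions $\Conv$, $\SDec$ and $\SNU$ are equally powerful for computable $\BMS_\ast$-learners. The proof rests on the construction in \cite[Theorem~4.3]{KS20}. Its first step prunes each conjecture to data that leave both the conjecture and the \emph{state} unchanged. However, \eqref{eq:snu} only ensures that the conjecture is unchanged, and the pruned learner can fail.

To see this, take the learner of Theorem~\ref{thm:absolute}(1) and a target $J_{\varnothing,j}$ with $u_j$ nonempty. Present first $\down u_j$, then the markers, and then only pauses. The final pointer is empty, so $u_j$ would change the final state. Thus $u_j$ is missing from the pruned conjecture.

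We now prove the equivalence with the sets $U(\rho)$, by a construction that keeps the silent changes.

\begin{thm}\label{thm:repair}
$[\Txt\BMS_\ast\SNU\Ex]=[\Txt\BMS_\ast\Wb\Ex]$. Hence both also equal $[\Txt\BMS_\ast\Conv\Ex]$ and $[\Txt\BMS_\ast\SDec\Ex]$.
\end{thm}

\begin{proof}
Let $M$ be a computable $\SNU$-learner for $\CalL$. The new learner $N$ simulates $M$ silently and gives up a conjecture only when it has stored a witness against it.

Its state consists of traces $\rho$ and $\pi$ of $M$, a finite set $S$, and a mode, which is \emph{open} or \emph{waiting}. Initially $\rho=\pi=\epsilon$, $S=\varnothing$, and $N$ is waiting. To \emph{feed} $x$ means to replace $\pi$ by $\pi\ast x$, and to add $x$ to $S$ if $x\ne\#$ and $\pi$ has grown. A symbol $x$ is treated as follows.
\begin{itemize}
\item In waiting mode, feed $x$ and then $\#$. If this pause is absorbed, set $\rho=\pi$, conjecture $S\cup U(\rho)$, and switch to open mode.
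\item In open mode, ignore $x$ if $x\in S\cup\{\#\}$. Otherwise feed $x$. If $\rho$ does not cover this $x$, or if now $e_M(\pi)\ne e_M(\rho)$, add $x$ to $S$ and switch to waiting mode.
\end{itemize}
The conjecture changes only on entering open mode.

Fix a text for $L\in\CalL$. All tests terminate, as $M$ is run only on sequences over $L$. Consider a period in open mode with conjectured language $S_0\cup U(\rho)$. Throughout this period $\pi=\rho\tau$ for a repetition-free sequence $\tau$ of members of $S\setminus S_0$. If the period ends on $x$, then either $x\notin S_0$ is not covered by $\rho$, or $\cnt(\tau)$ is unsafe for $\rho$. In both cases $S$ now contains a datum outside $S_0\cup U(\rho)$, which witnesses the next mind change. In both cases $\pi$ also properly extends $\rho$.

Each datum is fed at its first occurrence, so the fed symbols form a sequence with content $L$. The trace $\pi$ is eventually constant. This is trivial if that sequence is finite, and follows from Lemma~\ref{lem:trace}(2) otherwise. Consequently only finitely many open periods end. Once $\pi$ is constant, any step in waiting mode leads to open mode. Moreover, $S$ grows only when $\pi$ grows or an open period ends. Hence the state of $N$ converges, and the final mode is open.

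The final $\rho$ covers all data fed before it was set. It covers the remaining data because the last open period never ends. If $L$ is finite, then $e_M(\rho)$ is correct by Lemma~\ref{lem:prune}(2) with $F=L$, since $\rho$ absorbs $\#$. If $L$ is infinite, then the fed symbols form a text for $L$. The conjecture on the final $\pi$ is then correct by Lemma~\ref{lem:trace}(2), and it equals $e_M(\rho)$. In either case $U(\rho)=L$ by Lemma~\ref{lem:prune}(1), so the final conjecture of $N$ is correct.
\end{proof}

\section{Related Open Problems}

The silent changes forced in Theorem~\ref{thm:absolute} may be spread over many conjectures. Those in Theorem~\ref{thm:nonPA} occur under a single conjecture, but that theorem excludes oracles of PA degree. We do not know whether, for every $k$, allowing $k+1$ silent changes \emph{per conjecture} gives non-computable $\SNU$-learners more power than allowing $k$.

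\medskip
Theorem~\ref{thm:PA} assumes that both the states and the conjectures of the given learner are finite in number on every input. By Theorem~\ref{thm:absolute}, some such assumption is needed. It remains to determine which oracles replace silent changes if only the number of mind changes is assumed to be finite on every input. Theorem~\ref{thm:nonPA} shows that these oracles must have PA degree.

\end{document}
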